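# The Number of Equations Needed for Regularized ℓ_q Minimization with 0 < q < 1 to Succeed from Every Starting Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the regularized ℓ_q functional of Lai and Wang, with fixed parameters ε and λ, for an m × N system. The solution has at most s ≤ m nonzero entries, with magnitudes in a fixed interval [1, K]. For every matrix and all ε, λ, some such solution has a spurious local minimizer unless m ≳ s^{(2−q)/(4−3q)} N^{(2−2q)/(4−3q)}. Conversely, this many equations suffice up to a logarithmic factor for iid sub-Gaussian matrices of any mean with N/m large. For suitable ε and λ, with high probability all critical points are then near the solution. For a fixed solution and m ≳ s log N, the critical point is also unique. For Gaussian matrices with N/m → ∞ and log N = o(m), the logarithmic factor is necessary. When moreover K > 2, λ is small and m is far above the threshold, we find both ends of the admissible range of ε with exact constants.

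**Key Words and Phrases:** Compressed Sensing, ℓ_q Minimization, Spurious Local Minimizers, Iteratively Reweighted Least Squares

**Mathematics Subject Classification:** 60B20, 65F10, 90C26, 94A12

## 1 Introduction

Let $A$ be an $m\times N$ matrix with $m<N$, and let $b=Ax^*$, where $x^*$ has at most $s$ nonzero entries. A well-known way to look for $x^*$ is to solve
$$\min\{\|x\|_q^q:\ Ax=b\},\qquad 0<q<1. \tag{1}$$
The global minimizer of (1) has been studied extensively. For Gaussian matrices it equals $x^*$ once $m$ is a large enough multiple of $s\log(eN/s)$ (cf. [3], [7]). Finer thresholds are discussed in [16], [19] and [20].

To obtain a computable problem, Lai and Wang [11] considered
$$F(x)=\sum_{j=1}^N(\epsilon+x_j^2)^{q/2}+\frac1{2\lambda}\|Ax-b\|_2^2,\qquad \epsilon,\lambda>0, \tag{2}$$
and the iteration
$$\Big(A^TA+\operatorname{diag}\big[q\lambda(\epsilon+(x_j^{(k)})^2)^{q/2-1}\big]\Big)x^{(k+1)}=A^Tb. \tag{3}$$
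From any starting point, the cluster points of (3) are critical points of $F$. Lai and Wang wanted to know when such a point is the global minimizer and reveals $x^*$. They proposed to read off the support by the test $x_j^2>\epsilon$.

Their Theorem 2.2 assumes that any $m$ columns of $A$ are independent and that the critical point has at most $m/2$ nonzero entries. By the gradient equation (7) below, these assumptions cannot both hold exactly when $b\ne0$ and $N\ge 3m/2$. Their question therefore calls for a different approach.

Other work on (3) and its constrained form lets $\epsilon$ decrease during the iteration (cf. [4], [5], [12]). For example, [5] proves global recovery for $q=1$ and local convergence for $q<1$, and [10] gives a global linear rate for $q=1$. The closest results on *all* critical points are those of Loh and Wainwright [13], [14]. For weakly convex penalties with a corner at the origin, they show that on the order of $s\log N$ equations make all stationary points in an $\ell_1$ ball accurate, and unique under further conditions. Their theory does not cover (2), and we shall see that its conclusion fails for (2).

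Fix $K>1$. Let $X_s$ be the set of nonzero vectors with at most $s$ nonzero entries, each of magnitude in $[1,K]$. We say that $(A,\epsilon,\lambda)$ **has a trap** if, for some $x^*\in X_s$ and $b=Ax^*$, the functional $F$ has a local minimizer $x$ with
$$|x_j|\le 1/2\quad\text{for every }j\in\operatorname{supp}x^*.$$
A trap is a fixed point of (3) with relative error at least $1/2$. Throughout, we write
$$\alpha=\frac{2(1-q)}{2-q},\qquad L=\log\frac{eN}{m}.$$

We first show that *every* matrix has a trap for *all* $\epsilon,\lambda$ when $s\le m\le c\,s(N/m)^\alpha$. Success from every starting point therefore requires
$$m\gtrsim s^{\frac{2-q}{4-3q}}\,N^{\frac{2-2q}{4-3q}}. \tag{4}$$
For $q=1/2$ this is $s^{3/5}N^{2/5}$. The cost is a power of $N$ even when $s=1$.

We then show that the exponents in (4) are sharp. Let $A$ have iid sub-Gaussian entries of any mean, which includes both ensembles in the experiments of [11]. If $N\ge Cm$ and $m\ge CsL(N/m)^\alpha$, there is a range of $\epsilon$ in which, for small $\lambda$ and with high probability, all critical points are near $x^*$. If $x^*$ is fixed and also $m\ge Cs\log N$, there is exactly one critical point, and the test $x_j^2>\epsilon$ returns the exact support.

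Finally, we consider Gaussian matrices with $N/m\to\infty$ and $L=o(m)$. Here the factor $L$ cannot be removed. Put
$$\tau_-=K\Big(\frac M\Gamma\Big)^{\frac1{1-q}}\Big(\frac{2sL}{m}\Big)^{1/\alpha},\qquad \tau_+=\frac{m}{MN}, \tag{5}$$
where
$$M=\frac{(1-q)^{(1-q)/2}}{(2-q)^{(2-q)/2}},\qquad \Gamma=\frac{2-q}{q\,\alpha^{1-q}}.$$
If $K>2$, $\tau_+/\tau_-\to\infty$ and $\lambda$ is small, the range without traps is asymptotically exactly $\tau_-<\sqrt\epsilon<\tau_+$.

The lower bounds rest on a construction which chooses the sparse solution after the local minimizer (Lemma 2.2). Several other tools are borrowed. The block decomposition in §3 is that of [2], and the leave-one-out method is in the spirit of [6]. The order of magnitude in Lemma 4.1 is the $\ell_q$ quotient property of [15], and the greedy selection in its proof resembles the encoder of [17]. The union bound over initial segments in Lemma 4.2 is modeled on the analysis of generalized random energy models (cf. [1]).

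We treat arbitrary matrices in §2, sub-Gaussian matrices in §3 and Gaussian matrices in §4. In §5 we return to the iteration (3).

## 2 Analysis of Local Minimizers for an Arbitrary Matrix

We write $|\cdot|$ for the Euclidean norm and $a_j$ for the columns of $A$, and set
$$\tau=\sqrt\epsilon,\qquad \gamma=q\lambda\tau^{q-1},\qquad w=m/N,\qquad n=m/(2L).$$
Up to a positive factor and an additive constant, $F$ equals
$$G(x)=\sum_jf(x_j)+\frac{|Ax-b|^2}{2\gamma},\qquad f(t)=\frac{\tau^{1-q}}q\big((\tau^2+t^2)^{q/2}-\tau^q\big). \tag{6}$$
Its critical points are the solutions of
$$f'(x_j)=a_j^T\theta\quad(1\le j\le N),\qquad \theta=(b-Ax)/\gamma. \tag{7}$$

We have $f'(t)=\psi(t/\tau)$ with $\psi(u)=u(1+u^2)^{q/2-1}$. For $u>0$,
$$\frac u{1+u^2}\le\psi(u)\le\min\{u,u^{q-1}\},\qquad \psi'(u)=\frac{1-(1-q)u^2}{(1+u^2)^{2-q/2}}. \tag{8}$$
Thus $\psi$ attains its maximum $M\le1$ at $u_0=(1-q)^{-1/2}$. Also, $\psi'$ decreases on $[0,u_0]$, and $2/5\le\psi'\le1$ on $[-1/2,1/2]$.

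Let $g(t)=tf'(t)$. Since $f$ is a concave function of $t^2$, we have $g\le 2f$. Direct estimates give the other inequalities in
$$\tfrac12\min\Big\{\frac{t^2}\tau,\ \tau^{1-q}|t|^q\Big\}\le g(t),\qquad qf(t)\le g(t)\le2f(t),\qquad f(t)\le\min\Big\{\frac{t^2}{2\tau},\ \frac{\tau^{1-q}|t|^q}q\Big\}. \tag{9}$$

The first lemma produces a trap when $\epsilon$ is too large.

**Lemma 2.1** *Suppose that $w/(1-w)<\tau f'(t_0)$ for some $t_0\in(0,1/2]$. Then $(A,\epsilon,\lambda)$ has a trap for every $A$ and $\lambda$. This applies in particular if $w<1/8$ and $\tau>4w$.*

**Proof.** Let $\Pi$ be the orthogonal projection onto $\ker A$. Its trace is at least $N-m$, so $\Pi_{ii}\ge1-w$ for some $i$. Write $\Pi e_i/\Pi_{ii}=e_i-z$. Then $z_i=0$, $Az=a_i$ and $|z|^2=1/\Pi_{ii}-1\le w/(1-w)$.

Take $x^*=e_i$. Let $x$ minimize $G$ on the half-space $x_i\le t_0$, and put $h=x-e_i$. Comparing $x$ with $x_ie_i+(1-x_i)z$ gives
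$$\sum_{j\ne i}f(x_j)+\frac{|Ah|^2}{2\gamma}\le\frac{(1-x_i)^2|z|^2}{2\tau}.$$
Equation (7) holds for $j\ne i$, while $f'(x_i)\le a_i^T\theta$. Since $\theta^TAh=-|Ah|^2/\gamma$, we obtain from (9)
$$0\le(1-x_i)\,a_i^T\theta=\sum_{j\ne i}g(x_j)+\frac{|Ah|^2}\gamma\le\frac{(1-x_i)^2|z|^2}\tau.$$
If $x_i=t_0$, then $\tau f'(t_0)\le|z|^2$, contrary to the assumption. Hence $x_i<t_0$ and $x$ is a local minimizer of $G$. Moreover $f'(x_i)=a_i^T\theta\ge0$, so $0\le x_i<1/2$.

For the last assertion take $t_0=\min\{\tau,1/2\}$. Then $\tau f'(t_0)\ge t_0/2>2w$ by (8). ■

For small $\epsilon$ we use an auxiliary functional which does not involve $x^*$. By a *ramp* we mean a $C^2$ function $r$ with $r(0)=0$, $r(K)>0$ and $0\le r'\le1$, whose derivative vanishes outside $[1+\mu,K-\mu]$ for some $\mu\in(0,1/2]$. A ramp is bounded and satisfies $0\le r(t)\le(t-1)_+$.

Given a ramp, a set $J$ of $s$ indices, and $\nu=\psi(u_1)$ with $0<u_1<u_0$, define the coercive functional
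$$E(h)=\sum_jf(h_j)+\frac{|Ah|^2}{2\gamma}-\nu\sum_{j\in J}r(h_j). \tag{10}$$

**Lemma 2.2** *Suppose that*
$$\tau^{1-q}\le\nu,\qquad \tau u_1\le\mu,\qquad \tau^2+\tau\sup|r''|<\psi'(u_1). \tag{11}$$
*If $E$ has a nonzero local minimizer, then $(A,\epsilon,\lambda)$ has a trap.*

**Proof.** Let $h$ be such a minimizer, and put $S=\{j\in J: 1+\mu\le h_j\le K-\mu\}$. If $S$ were empty, we would have
$$0=h^T\nabla E(h)=\sum_j g(h_j)+|Ah|^2/\gamma,$$
which forces $h=0$. So $S$ is nonempty.

For $j\in S$, the number $f'(h_j)-\nu r'(h_j)$ lies in $[-\nu,\nu]$ by (8) and (11). Hence there is $x_j$ with $|x_j|\le\tau u_1\le\mu$ and
$$f'(x_j)=f'(h_j)-\nu r'(h_j).$$
For $j\notin S$ put $x_j=h_j$. Now define $x^*=x-h$. It has support $S$ and belongs to $X_s$, and $A(x+v)-b=A(h+v)$ for every $v$.

For $j\in S$, (8) and (11) give
$$\tau\big(f''(h_j)-\nu r''(h_j)\big)\le\tau^2+\tau\sup|r''|<\psi'(u_1)\le\tau f''(x_j).$$
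Thus $t\mapsto f(x_j+t)-f(h_j+t)+\nu r(h_j+t)$ has a local minimum at $0$. For $j\in J\setminus S$, the ramp is constant near $h_j$. It follows that for all small $v$,
$$G(x+v)-G(x)\ge E(h+v)-E(h)\ge0.$$
Hence $x$ is a trap. ■

We can now prove the lower bound (4).

**Theorem 2.1** *For each $K>1$ there is $c>0$ with the following property. If $0<q<1$ and*
$$s\le m\le c\,q^2\,s\,(N/m)^\alpha,$$
*then $(A,\epsilon,\lambda)$ has a trap for every $m\times N$ matrix $A$ and all $\epsilon,\lambda>0$.*

**Proof.** The assumption gives $w\le w^\alpha\le c$. By Lemma 2.1 we may suppose $\tau\le4w$. Since $\alpha(1-q/2)=1-q$,
$$\tau^{1-q}(m/s)^{1-q/2}\le4\,(w^\alpha m/s)^{1-q/2}\le4q\sqrt c. \tag{12}$$
Fix a ramp depending only on $K$, and take $u_1=1/2$. Then $\nu\ge2/5$, and (11) holds for small $c$.

Keep any $4m$ columns of $A$, and let $\Pi$ be the orthogonal projection of $\mathbf R^{4m}$ onto the kernel of this submatrix. Its trace is at least $3m$. Let $J$ index its $s$ largest diagonal entries. The block $\Pi_{JJ}$ has eigenvalues in $[0,1]$ and trace at least $3s/4$. Its eigenvectors with eigenvalue at least $1/2$ therefore span a space $W$ of dimension at least $s/2$.

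An extreme point $v$ of $W\cap[-1,1]^J$ has at least $\dim W$ entries equal to $\pm1$. After a change of sign, at least $s/4$ entries equal $1$. Choose $y\in W$ with $\Pi_{JJ}y=v$, extend it by zeros, and put $h=\Pi y$. Then $h$ is a kernel vector of $A$ with at most $4m$ nonzero entries, $h_J=v$, and $|h|^2=y^Tv\le2s$.

By (9), Hölder's inequality and (12),
$$E(Kh)\le\frac{\tau^{1-q}}qK^q(4m)^{1-q/2}(2s)^{q/2}-\frac{\nu\, r(K)s}4\le\Big(16K\sqrt c-\frac{r(K)}{10}\Big)s.$$
This is negative for small $c$. As $E(0)=0$, a global minimizer of $E$ is nonzero, and Lemma 2.2 applies. ■

## 3 Analysis of Critical Points for Random Matrices

In this section the entries of $A$ are iid and sub-Gaussian, with variance 1 and arbitrary mean. A different variance only rescales $\lambda$. Constants depend only on $q$, $K$ and the sub-Gaussian norm of the centered entries.

For an index set $T$, put
$$D_T(h)=\sum_{j\notin T}g(h_j)+\frac{|Ah|^2}\gamma.$$
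If $x$ is a critical point, $h=x-x^*$ and $S=\operatorname{supp}x^*$, then (7) gives
$$D_S(h)=-\sum_{j\in S}f'(x_j)h_j. \tag{13}$$
A term on the right is positive only if $x_j$ lies between $0$ and $x_j^*$, and then $|h_j|\le K$.

**Lemma 3.1** *With probability at least $1-Ce^{-cm}$, the following hold for all $\tau>0$, $\gamma\le N\tau$, $\#T\le cn$ and $h\in\mathbf R^N$:*
$$D_T(h)\ge c_1\min\Big\{\frac w\tau|h|^2,\ \tau^{1-q}n^{1-q/2}|h|^q\Big\}, \tag{14}$$
$$\frac{|h_{T^c}|^2}\tau+\frac{|Ah|^2}\gamma\ge c_1\frac w\tau|h|^2. \tag{15}$$
*Here we assume $cn\ge1$.*

**Proof.** Pair the rows of $A$, and let $\tilde A$ consist of the differences of the pairs divided by $\sqrt2$. Its entries are iid, centered and of variance 1, and $|\tilde Ah|\le|Ah|$. Put $k=\lfloor cn\rfloor$. With the stated probability, $\|\tilde A\|\le C\sqrt N$, and $|\tilde Az|$ is within constant factors of $\sqrt m|z|$ for all $2k$-sparse $z$ (cf. [18, Theorem 5.39] and [8, Theorem 9.2]).

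Given any $z$, divide $T^c$ into blocks $T_1,T_2,\dots$ of size $k$ in order of decreasing $|z_j|$. Then $\sum_{i\ge2}|z_{T_i}|\le k^{1/2-1/q}\|z_{T^c}\|_q$. Applying the sparse bounds to $z_{T\cup T_1}$ and to the remaining blocks yields
$$|z|\le C\big(|\tilde Az|/\sqrt m+n^{1/2-1/q}\|z_{T^c}\|_q\big).$$
Split $h_{T^c}=h'+h''$ with disjoint supports, and take $z=h-h'$. We obtain
$$|h|\le C\big(|Ah|/\sqrt m+|h'|/\sqrt w+n^{1/2-1/q}\|h''\|_q\big).$$
The choice $h''=0$ proves (15).

For (14), let $h'$ contain the entries of magnitude at most $\tau$, and write $D=D_T(h)$. By (9) and $\gamma\le N\tau$,
$$|Ah|^2/m\le\tau D/w,\qquad |h'|^2\le2\tau D,\qquad \|h''\|_q^q\le2\tau^{q-1}D.$$
This proves (14). ■

**Theorem 3.1** *There is a constant $C_0$ with the following property. Suppose that $N\ge C_0m$ and*
$$C_0\Big(\frac{sL}m\Big)^{1/\alpha}\le\sqrt\epsilon\le\frac m{C_0N},\qquad q\lambda\le N\epsilon^{1-q/2}. \tag{16}$$

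*(a) With probability at least $1-Ce^{-cm}$, for every $x^*\in X_s$, every critical point $x$ of $F$ satisfies $|x-x^*|\le\frac18\epsilon^{(1-q)/2}|x^*|$.*

*(b) Suppose also that $m\ge C_0s\log N$, and fix $x^*\in X_s$. With probability at least $1-C/N$, the functional $F$ has exactly one critical point $x^\circ$. It is the global minimizer, and*
$$\{j:(x_j^\circ)^2>\epsilon\}=\operatorname{supp}x^*,\qquad \|x^\circ-x^*\|_\infty\le\tfrac14\epsilon^{(1-q)/2}.$$

The range of $\epsilon$ in (16) is nonempty exactly when $m\ge C_0^{2\alpha}sL(N/m)^\alpha$.

**Proof.** Put $P=\min\{w/\tau,\ \tau^{1-q}(n/s)^{1-q/2}\}$. By increasing $C_0$ we make $P$, $n/s$ and $1/\tau$ as large as we please. We work on the event of Lemma 3.1, which then covers all $T$ with $\#T\le2s$.

(a) Let $s'=\#S$ and $h=x-x^*\ne0$. Since $|f'|\le1$, (13) gives
$$D_S(h)\le\min\{\sqrt s|h|,\ Ks\}\le Ks^{1-q/2}|h|^q.$$
If $c_1P>K$, the minimum in (14) must therefore be its first term.

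A term of (13) is at most $2\tau^{1-q}|h_j|$ when $|h_j|\le1/2$, and at most $2h_j^2$ otherwise. Hence
$$c_1P|h|^2\le2\tau^{1-q}\sqrt{s'}\,|h|+2|h|^2.$$
For large $P$ we conclude that
$$|h|\le\tau^{1-q}\sqrt{s'}/8. \tag{17}$$
This proves (a), because $s'\le|x^*|^2$.

(b) We construct $x^\circ$ from a convex problem, estimate each of its entries, and then prove uniqueness.

*A convex problem.* For $j\notin S$, let $f_j=f$ on $[-\tau/2,\tau/2]$, continued as a $C^2$ function with constant second derivative outside. Then $2/(5\tau)\le f_j''\le1/\tau$. For $j\in S$, let $f_j(t)=f(x_j^*+t)$ on $[-1/2,1/2]$, continued affinely as a $C^1$ function. Then $|f_j'|\le2\tau^{1-q}$, and $f_j'$ is 4-Lipschitz. Define
$$\tilde G(h)=\sum_jf_j(h_j)+\frac{|Ah|^2}{2\gamma},\qquad \tilde G_i(h)=\tilde G(h)-f_i(h_i).$$
By (15) with $T=S\cup\{i\}$, each $\tilde G_i$ is strongly convex with modulus $\frac25c_1P-4\ge12$. So is $\tilde G$, as we see by taking $i\notin S$.

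Let $h^\circ$ minimize $\tilde G$. Let $h^i$ minimize it subject to $h_i=0$, and put $\theta^i=-Ah^i/\gamma$. For matrices where this restricted problem has no unique minimizer, put $\theta^i=0$. Then $\theta^i$ is independent of $a_i$.

The gradients of $\tilde G_i$ at $h^\circ$ and $h^i$ are $-f_i'(h_i^\circ)e_i$ and $-(a_i^T\theta^i)e_i$. Strong convexity gives
$$\big(a_i^T\theta^i-f_i'(h_i^\circ)\big)h_i^\circ\ge12(h_i^\circ)^2. \tag{18}$$

*The entries of $h^\circ$.* With $T=S\cup\{i\}$, the optimality of $h^i$ gives
$$Z:=\sum_{j\notin T}f_j'(h^i_j)h^i_j+\frac{|Ah^i|^2}\gamma=-\sum_{j\in S}f_j'(h_j^i)h_j^i\le2\tau^{1-q}\sqrt s\,|h^i|.$$
By (15), $Z\ge\frac25c_1(w/\tau)|h^i|^2$. Hence $Z\le C\tau^{3-2q}s/w$. For $j\notin T$ we have $f_j'(h_j^i)h_j^i\ge\tau f_j'(h_j^i)^2=\tau(a_j^T\theta^i)^2$. Therefore
$$\sum_{j\notin T}(a_j^T\theta^i)^2\le C\tau^{2-2q}s/w.$$

For deterministic $\theta$, put $\sigma(\theta)^2=\mathbf E(a_1^T\theta)^2$. This is the squared mean of $a_1^T\theta$ plus $|\theta|^2$, so the sub-Gaussian norm of $a_1^T\theta$ is at most $C\sigma(\theta)$. Apply [18, Theorem 5.39] to the columns, normalized to be isotropic. Since $N\ge C_0m$, with probability at least $1-2e^{-cN}$,
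$$\sum_{j\notin T}(a_j^T\theta)^2\ge\tfrac12N\sigma(\theta)^2\quad\text{for all }\theta.$$
Thus $\sigma(\theta^i)^2\le C\tau^{2-2q}s/m$. By independence and a union bound, with probability at least $1-C/N$,
$$|a_i^T\theta^i|\le C\tau^{1-q}\sqrt{s\log N/m}\le\tau^{1-q}/20\quad\text{for all }i.$$

For $i\notin S$, the numbers $f_i'(h_i^\circ)$ and $h_i^\circ$ have the same sign. So (18) yields
$$|f_i'(h_i^\circ)|\le\frac{\tau^{1-q}}{20}\ \text{ and }\ |h_i^\circ|\le\frac{\tau^{2-q}}8\quad(i\notin S),\qquad |h_i^\circ|\le\frac{\tau^{1-q}}4\quad(i\in S). \tag{19}$$
None of the modifications of $f$ is active at $h^\circ$. Hence $x^\circ=x^*+h^\circ$ is a critical point of $G$, and it satisfies the two displayed assertions of (b).

*Uniqueness.* Let $x$ be any critical point and $d=x-x^\circ$. By (7),
$$\sum_j\big(f'(x_j)-f'(x_j^\circ)\big)d_j+\frac{|Ad|^2}\gamma=0. \tag{20}$$
By (17), $|d|\le\sqrt s/4$. Hence $T=S\cup\{j:|d_j|>1/4\}$ has at most $2s$ elements. For $j\in T$, the $j$th term of (20) is at least $-8d_j^2$. This follows from $|f'|\le1$ if $|d_j|>1/4$, and otherwise from $|f''(t)|\le4$ for $|t|\ge1/2$.

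For $j\notin T$ we claim that the term is at least $\frac25g(d_j)$. If $|d_j|\le\tau/3$, then $x_j$ and $x_j^\circ$ lie in $[-\tau/2,\tau/2]$, and the claim follows from $f''\ge2/(5\tau)$.

If $\tau/3<|d_j|\le1/4$, then $x_j/d_j\in[5/8,11/8]$. Since $|u\psi'(u)/\psi(u)|\le1$, we get $|f'(x_j)|\ge\frac58|f'(d_j)|$. Also $|f'(d_j)|\ge\frac3{10}\tau^{1-q}\ge6|f'(x_j^\circ)|$ by (8), (9) and (19). The claim follows because $\frac58-\frac16>\frac25$.

As $|d|^2\le s$, (14) and (20) now give $0\ge(\frac25c_1P-8)|d|^2$, so $d=0$. Finally, $F$ is coercive, so its only critical point is its global minimizer. ■

## 4 The Exact Range of ε for Gaussian Random Matrices

Now let the entries of $A$ be iid $N(0,1)$. We fix $q$ and $K$ and consider a sequence of problems with
$$N/m\to\infty,\qquad n=m/(2L)\to\infty,\qquad s\le m. \tag{21}$$
"With high probability" means with probability tending to 1. The constant $\Gamma$ in (5) arises from
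$$\frac1\Gamma=\max_{0\le\kappa\le2}\frac q2\,\kappa^{1-q}(2-\kappa), \tag{22}$$
where the maximum is attained at $\kappa=\alpha$.

We use the following standard consequences of Gaussian concentration and the union bound (cf. [18, Corollary 5.35]). With high probability, $\|A\|\le(1+o(1))\sqrt N$, and $|a_j|^2=(1+o(1))m$ uniformly in $j$. Moreover, every submatrix $A_T$ with $k$ columns satisfies
$$\|A_T\|\le\sqrt m+\sqrt k+2\sqrt{k\log(eN/k)}. \tag{23}$$
Splitting a vector $y$ into blocks of size $\lceil n\rceil$, we deduce from (23) that
$$|Ay|\le C\sqrt m\,\big(|y|+\|y\|_1/\sqrt n\big)\quad\text{for all }y. \tag{24}$$

**Lemma 4.1** *Assume (21). Let $J$ be a fixed set of $s$ indices, with indicator vector $1_J$. With high probability there is $z$ supported outside $J$ such that*
$$A(1_J+z)=0,\qquad \|z\|_q^q\le(1+o(1))\,\Gamma n^{1-q/2}s^{q/2}.$$

**Proof.** Fix $\delta\in(0,1)$ and put $\xi_0=\sqrt{2(1-\delta)L}$. Set aside $2m$ columns outside $J$. Start with the residual $R=A1_J$, for which $|R|^2=(1+o(1))ms$.

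Inspect the other columns outside $J$ one at a time. Accept a column $a$ if $a^TR/|R|\in[\xi_0,\xi_0+1]$ and its component orthogonal to $R$ has squared norm at most $m$. In that case replace $R$ by $R-ta$, where $t=\alpha\xi_0|R|/m$.

Given the past, a column is accepted with probability $e^{-(1-\delta+o(1))L}$. The expected number of inspections needed for $m$ acceptances is thus $o(N)$. So $m$ acceptances occur with high probability.

Since $\xi_0^2/m=(1-\delta)/n$, each acceptance multiplies $|R|^2$ by at most
$$1-\big(\alpha(2-\alpha)-o(1)\big)\frac{1-\delta}n.$$
Summing a geometric series, we find
$$\sum t^q\le(1+o(1))\,\alpha^q\Big(\frac{(1-\delta)s}n\Big)^{q/2}\frac{2n}{q\alpha(2-\alpha)(1-\delta)}=(1+o(1))\,\Gamma\Big(\frac n{1-\delta}\Big)^{1-q/2}s^{q/2}.$$

After $m=2nL$ acceptances, $|R|^2\le e^{-cL}ms$. With high probability the reserved $m\times2m$ matrix has least singular value at least $\sqrt m/3$. It therefore cancels $R$ with coefficients of squared norm at most $9e^{-cL}s$. Their contribution to $\|z\|_q^q$ is at most
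$$(2m)^{1-q/2}(9e^{-cL}s)^{q/2}=o(n^{1-q/2}s^{q/2}).$$
As $\delta$ is arbitrary, the lemma follows. ■

This shows that the logarithm in Theorem 3.1 is necessary for Gaussian matrices.

**Theorem 4.1** *Assume (21). There is $c=c(q,K)>0$ such that, if $m\le c\,sL(N/m)^\alpha$, then with high probability $(A,\epsilon,\lambda)$ has a trap for all $\epsilon,\lambda>0$.*

**Proof.** By Lemma 2.1 we may suppose $\tau\le4w$. Then $\tau\to0$ and $\tau^{1-q}(n/s)^{1-q/2}\le4c^{1-q/2}$. Take $r$ and $\nu$ as in the proof of Theorem 2.1. Take $z$ from Lemma 4.1, which does not depend on $\epsilon$ or $\lambda$. By (9),
$$E\big(K(1_J+z)\big)\le\big(4K\Gamma c^{1-q/2}/q-\nu r(K)+o(1)\big)s.$$
This is negative for small $c$, and Lemma 2.2 applies. ■

To find exact constants, we show that the construction in Lemma 4.1 is asymptotically optimal.

**Lemma 4.2** *Assume (21) and $s=o(n)$, and fix $\eta>0$. With high probability, for all $s$-sparse $v$ and all $z$ whose support is disjoint from that of $v$,*
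$$\frac{\|z\|_q^q}{\Gamma n^{1-q/2}}+\Big(\frac{|A(v+z)|}{\sqrt m}\Big)^q\ge(1-\eta)|v|^q.$$

**Proof.** By homogeneity take $|v|^2=n$. We may assume $\|z\|_q^q\le\Gamma n$. Note that also $\|v\|_q^q\le\Gamma n$. Fix small $\delta,\Delta>0$.

Round the entries of $v$ and $z$ toward zero to multiples of $\Delta$. This does not increase $\|z\|_q$, and it changes $|v|^2$ by $o(n)$. The rounding error $y$ satisfies $|y|^2\le2\Gamma\Delta^{2-q}n$ and $\|y\|_1\le2\Gamma\Delta^{1-q}n$. By (24), $|Ay|\le C\Delta^{1-q}\sqrt{mn}$. Since $\Delta$ is arbitrarily small, it suffices to treat rounded vectors.

A rounded vector has the form $\Delta u$, with $u\in\mathbf Z^N$ and $\|u\|_q^q\le\Gamma n/\Delta^q$. In particular it has $O(n)$ nonzero entries. For $k=O(n)$, the number of such vectors with at most $k$ nonzero entries is at most
$$\binom Nk e^{\Gamma n/\Delta^q}\Big(\sum_{l\in\mathbf Z}e^{-|l|^q}\Big)^k\le(eN/k)^ke^{O(n)}.$$
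This is $e^{o(m)}$ for $k=s$, and it is $e^{(1+o(1))kL}$ for $k\ge k_0:=\lceil\delta n\rceil$. In particular, with high probability $|Av|^2=(1+o(1))mn$ for all rounded $v$.

Order the support of $z$ as $j_1,j_2,\dots$ by decreasing magnitude, breaking ties by index. Define
$$t_i=|z_{j_i}|,\qquad R_0=Av,\qquad R_i=R_{i-1}+z_{j_i}a_{j_i},$$
$$p_i=\frac{|R_i|^2}{mn},\qquad y_i=\frac{(a_{j_i}^TR_{i-1})^2}{2L|R_{i-1}|^2}.$$
For fixed $v$ and $z$, the variables $2Ly_i$ are iid $\chi^2_1$. The first $k$ of them depend only on $v$ and the first $k$ entries of $z$ in this order. We combine the count above with the bound $\mathbf P(\chi_k^2\ge2(1+\delta)kL)\le e^{-(1+\delta-o(1))kL}$. With high probability, for all rounded pairs and all $k\le\|z\|_0$,
$$\sum_{i\le k}y_i\le(1+\delta)\max\{k,k_0\}. \tag{25}$$

Write $\beta=|a_{j_i}|^2/m=1+o(1)$. Expanding $|R_i|^2$ gives
$$n(p_{i-1}-p_i)\le2t_i\sqrt{y_ip_{i-1}}-\beta t_i^2\le y_ip_{i-1}/\beta. \tag{26}$$
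By (25) and (26), $p_i\ge1-3\delta$ for $i\le k_0$. This settles the case $\|z\|_0\le k_0$.

For the later steps we claim that, uniformly,
$$\Gamma n\big(p_{i-1}^{q/2}-p_i^{q/2}\big)\le(1+o(1))\,t_i^q\Big(\frac q2+\Big(1-\frac q2\Big)y_i\Big). \tag{27}$$
We may assume $p_i<p_{i-1}$. By the triangle inequality, the left side is at most $\Gamma\beta^{q/2}n^{1-q/2}t_i^q$. This proves (27) when $y_i\ge n^{1-q/4}$.

When $y_i<n^{1-q/4}$, (26) gives $p_i=(1-o(1))p_{i-1}$. Write $t_i=\kappa\sqrt{y_ip_{i-1}}/\beta$, where $0<\kappa<2$ by (26). By the mean value theorem and (26), the left side of (27) is at most
$$(1+o(1))\,\Gamma\,\frac q2\kappa^{1-q}(2-\kappa)\,t_i^q\,y_i^{1-q/2}.$$
Now (27) follows from (22) and $y^{1-q/2}\le q/2+(1-q/2)y$.

The weights $\omega_i=\min\{t_i,t_{k_0}\}^q$ are nonincreasing, and constant for $i\le k_0$. Summation by parts and (25) give
$$\sum_{i>k_0}t_i^qy_i\le\sum_i\omega_iy_i\le(1+\delta)\sum_i\omega_i\le(1+\delta)\|z\|_q^q.$$
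Summing (27) over $i>k_0$, we obtain
$$(1-3\delta)^{q/2}-\Big(\frac{|A(v+z)|^2}{mn}\Big)^{q/2}\le(1+\delta+o(1))\frac{\|z\|_q^q}{\Gamma n}.$$
The result follows for small $\delta$. ■

Next we transfer this estimate to the regularized penalty. Given $\delta\in(0,1)$, a set $T$ and a vector $h$ with $H:=|h_T|>0$, split
$$h_{T^c}=h'+h''+z.$$
Here $h'$ contains the entries of magnitude at most $\delta\tau$, and $z$ contains those of magnitude above $\tau/\delta$. Put $\rho=|h'|/(\sqrt wH)$. By (6), (8) and (9),
$$\sum_jg(h_j')\ge(1-\delta^2)\frac w\tau\rho^2H^2,\qquad \sum_jg(z_j)\ge q\sum_jf(z_j)\ge(1-\delta^q)\tau^{1-q}\|z\|_q^q. \tag{28}$$

**Lemma 4.3** *Assume (21), $s=o(n)$, $\tau=O(w)$ and $\gamma=o(N\tau)$. Fix $\delta\in(0,1)$ and $B>0$. With high probability, whenever $\#T\le s$ and $D_T(h)\le B\min\{H^2,s\}$,*
$$\|z\|_q^q\ge\Gamma n^{1-q/2}H^q(1-\delta-\rho^q).$$

**Proof.** We have $|Ah|^2\le\gamma BH^2=o(mH^2)$. By (28), $\rho=O(1)$, so $|Ah'|\le(\rho+o(1))\sqrt mH$.

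By (8), each nonzero entry $t$ of $h''$ satisfies $g(t)\ge\frac12\delta^2\max\{\tau,t^2/\tau\}$. Hence $|h''|^2=O(\tau H^2)$, and $h''$ has $O(s/\tau)$ nonzero entries. If $\tau\le w\sqrt{s/m}$, then $|Ah''|^2=O(N\tau H^2)=o(mH^2)$. Otherwise $h''$ has $O(N\sqrt{s/m})=o(N)$ nonzero entries, and (23) gives $|Ah''|^2=o(N)\tau H^2=o(mH^2)$.

Thus $|A(h_T+z)|\le(\rho+o(1))\sqrt mH$. Apply Lemma 4.2 with $v=h_T$ and $\eta=\delta/2$. ■

We are now in a position to locate both transitions.

**Theorem 4.2** *Fix $q\in(0,1)$, $K>2$ and $\eta\in(0,1)$, and let $\tau_\pm$ be given by (5). Suppose that $N/m\to\infty$, $\tau_+/\tau_-\to\infty$ and $\lambda=o(N\epsilon^{1-q/2})$.*

*(a) If $(1+\eta)\tau_-\le\sqrt\epsilon\le(1-\eta)\tau_+$, then the supremum of $|x-x^*|/|x^*|$, over all $x^*\in X_s$ and all critical points $x$ of $F$, tends to 0 in probability.*

*(b) If $\sqrt\epsilon\ge(1+\eta)\tau_+$ or $\sqrt\epsilon\le(1-\eta)\tau_-$, then with high probability $(A,\epsilon,\lambda)$ has a trap.*

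**Proof.** The assumptions imply (21), $s=o(n)$ and $\gamma=o(N\tau)$. Put
$$P_1=\frac{\tau_+}\tau=\frac w{M\tau},\qquad P_2=\Big(\frac\tau{\tau_-}\Big)^{1-q}=\frac{\Gamma\tau^{1-q}}{MK^{1-q}}\Big(\frac ns\Big)^{1-q/2}.$$

(a) Here $\tau\to0$, both $P_1$ and $P_2$ exceed a constant greater than 1, and $\max\{P_1,P_2\}\to\infty$. Let $x$ be a critical point, and put $h=x-x^*$, $s'=\#S$ and $H=|h_S|$. Fix $\zeta>0$, and suppose that $H^2\ge\zeta s'$.

Consider a positive term of (13). If $|x_j|\ge\sqrt\tau$, it is at most $K\tau^{(1-q)/2}=o(1)$. Otherwise it is at most $M|h_j|$, where $1-\sqrt\tau\le|h_j|\le K$. Hence
$$D_S(h)\le(1+o(1))MY,\qquad Y=\min\{H^2,\ K^{1-q}s^{1-q/2}H^q\}.$$
We used here that $\min\{\sqrt sH,Ks\}\le K^{1-q}s^{1-q/2}H^q$ and that $Y$ is at least a constant multiple of $s'$.

Also $D_S(h)\le Ks$, so Lemma 4.3 applies with $T=S$. Together with (28) it gives
$$1+o(1)\ge(1-\delta^2)P_1\rho^2+(1-\delta^q)P_2\,(1-\delta-\rho^q)_+.$$
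Choose $\delta$ small in terms of $\eta$ and $q$. Along a subsequence where $P_1\to\infty$, this inequality forces $\rho\to0$, and then the second term stays above a constant greater than 1. Along a subsequence where $P_2\to\infty$, it forces $\rho^q\ge1-\delta-o(1)$, and then the first term does. Both cases are impossible.

Thus, with high probability, $H^2<\zeta s'$ for all $x^*$ and all critical points. By (13) and (14),
$$c\min\{|h|^2,\ (s')^{1-q/2}|h|^q\}\le D_S(h)\le\sqrt{s'}H\le\sqrt\zeta\,s'.$$
Since $\zeta$ is arbitrary and $s'\le|x^*|^2$, (a) follows.

(b) Suppose first that $\tau\ge(1+\eta)\tau_+$, and take $t_0=\min\{u_0\tau,1/2\}$. Then $\tau f'(t_0)$ either equals $M\tau\ge(1+\eta)w$ or is at least $1/(2+2u_0^2)$. As $w\to0$, Lemma 2.1 applies.

Now suppose that $\tau\le(1-\eta)\tau_-$. Then $\tau=o(w)$ and $P_2\le(1-\eta)^{1-q}$. Define
$$V(t)=\frac{\tau^{1-q}}q\,\Gamma n^{1-q/2}s^{q/2}t^q,\qquad\text{so that}\qquad V'(t)=sMP_2(K/t)^{1-q}.$$
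We can choose constants $2<t_1<t_2<K$, $\nu\in(0,M)$ and $\sigma>0$ such that
$$V(t_2)-V(t_1)\le\big(\nu(t_2-t_1)-3\sigma\big)s.$$
In particular $\sigma<t_2-t_1$. Choose a ramp with $r(t_2)\ge t_2-1-\sigma$. Fix $J$, and let $h$ minimize $E$ subject to
$$\sum_{j\in J}r(h_j)\ge s(t_1-1). \tag{29}$$
The kernel vector of Lemma 4.1, multiplied by $t_2$, is feasible. Therefore
$$E(h)\le V(t_2)-\nu s\,r(t_2)+o(s)\le V(t_1)-\nu s(t_1-1)-\sigma s. \tag{30}$$

Suppose that equality holds in (29). Then (30) reads
$$\sum_jf(h_j)+\frac{|Ah|^2}{2\gamma}\le V(t_1)-\sigma s. \tag{31}$$
Since $t_1>2$, every real $t$ satisfies
$$t^2\ge t_1^2+2t_1\big((t-1)_++1-t_1\big).$$
Summing this over $t=h_j$, $j\in J$, and using $r(t)\le(t-1)_+$, we get $H^2:=|h_J|^2\ge st_1^2$.

By (9) and (31), $D_J(h)\le2V(t_1)=O(s)$. Thus Lemma 4.3 applies with $T=J$. Moreover $\rho\to0$ by (28), because $\tau=o(w)$. The lemma and (28) give
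$$\sum_jf(h_j)\ge(1-\delta^q)(1-\delta-o(1))V(t_1).$$
For small $\delta$ this contradicts (31).

Hence (29) is strict, and $h$ is a nonzero local minimizer of $E$ on $\mathbf R^N$. Condition (11) holds because $\tau\to0$. Lemma 2.2 completes the proof. ■

## 5 Computation of Sparse Solutions from an Arbitrary Starting Point

We conclude with the consequence for the iteration of Lai and Wang.

**Corollary 5.1** *Under the assumptions of Theorem 3.1(b), the following holds with probability at least $1-C/N$. From every starting point, the iteration (3) converges to the global minimizer $x^\circ$ of $F$. Least squares on the columns with $(x_j^\circ)^2>\epsilon$ returns $x^*$ exactly.*

**Proof.** We use the descent argument of [11]. Put $\omega_j=\tau^{1-q}(\tau^2+(x_j^{(k)})^2)^{q/2-1}$. Since $f$ is concave in $t^2$, the point $x^{(k+1)}$ minimizes a quadratic majorant of $G$ which agrees with $G$ at $x^{(k)}$ and has Hessian at least $\operatorname{diag}[\omega_j]$. Hence
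$$G(x^{(k)})-G(x^{(k+1)})\ge\frac12\sum_j\omega_j\big(x_j^{(k+1)}-x_j^{(k)}\big)^2.$$
The iterates are therefore bounded, the weights are bounded below, and $x^{(k+1)}-x^{(k)}\to0$. By (3), every cluster point is critical, and so equals $x^\circ$. The selected columns are those in $\operatorname{supp}x^*$, and they are linearly independent by (15). ■

By Theorem 2.1, for fixed $q<1$ no matrix and no fixed pair $\epsilon,\lambda$ can give success from every starting point on all of $X_s$ below the order (4). A method with fewer equations must control its starting point or vary its parameters. The restarts in [11] and the decreasing sequences of $\epsilon$ in [4], [5] and [12] do exactly this, and our lower bounds do not apply to them.

Two questions remain open. We have not found the exact constant in the value of $m$ at which the Gaussian range of $\epsilon$ closes. We also do not know whether specially designed matrices attain (4) without a logarithmic factor for all $s$.
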